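# Scrambled Nets versus Monte Carlo in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** The mean functional of a stochastic program is often replaced by an average over scrambled quasi-Monte Carlo points. We compare this approximation with Monte Carlo for non-negative Borel integrands, with no continuity, compactness or moment assumption. For the Sobol', Faure and Halton sequences under Owen's nested scrambling, the optimal values converge almost surely to the same limit as under Monte Carlo, whether or not this limit is the true value. The two methods therefore have the same consistent programs, the same epi-limits and, under an integrable envelope, the same uniform laws of large numbers. One ingredient is the strong law for scrambled sequences in $L^1$, previously known in $L^p$ for $p>1$. We then show that, in dimension $d\ge3$, $k$ points drawn from a nested scrambled net of size $n$ are close to a Monte Carlo sample in total variation when $k$ is a small multiple of $n^{1/d}$, and far from it when $k$ is a large multiple. For digital nets, the bias of a finite optimal value is at most twice that of Monte Carlo with a small multiple of $n^{1/d}$ points, and this order cannot be improved.

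## 1 Introduction

Consider the stochastic program

$$v(\mathbb P)=\inf_{x\in\mathbf X}\int g(y,x)\,\mathbb P(dy) \tag{1}$$

and its approximation

$$v(\mathbb P_n)=\inf_{x\in\mathbf X}\frac1n\sum_{i=1}^n g(Y_i,x), \tag{2}$$

where $\mathbb P_n$ is the empirical measure of $Y_1,\dots,Y_n$. Choirat, Hess and Seri [4] derive the epi-convergence of (2) from scalar laws of large numbers, when $g$ is non-negative and lower semi-continuous in $x$. They observe that quasi-Monte Carlo points pay for their efficiency with stronger hypotheses on $g$, and they mention Owen's scrambled nets as a hybrid method. This raises a question. Does scrambling remove the need for stronger hypotheses, so that every program solved by Monte Carlo is also solved by scrambled points? If so, how many points may be required?

Only sufficient conditions seem to be available. Pennanen and Koivu [18] and Koivu [8] prove epi-convergence under continuity assumptions in $y$. Owen and Rudolf [17] prove a strong law for scrambled nets and integrands in $L^p$, $p>1$; this is still the condition quoted in the recent survey [15]. Melnikov and Milz [10] obtain epigraphical and uniform laws from it. Van Handel [21] shows that a bounded separable class which is Glivenko-Cantelli for *every* distribution is a uniformity class for any scheme obeying the scalar strong law. For a program with a *given* distribution, however, scalar laws are not enough (see Example 2).

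We answer both questions. For the usual sequences, nested scrambling gives (2) exactly the same almost sure limit as Monte Carlo, for every non-negative Borel integrand. The cheaper affine scrambling is consistent for the optimal value whenever Monte Carlo is. At finite sample sizes the methods differ. In the worst case, a digital net of $n$ points in dimension $d\ge3$ is worth about $n^{1/d}$ Monte Carlo points after nested scrambling, and about $\log n$ after affine scrambling. This is so although the two scramblings give the same variance for every single integral, and this variance is at most a constant times that of Monte Carlo with $n$ points.

Some of the tools are borrowed. The variance computation is Owen's [14] (see [16] for Halton points), and the truncation that leads from it to $L^1$ is Etemadi's [6]. Uniform laws were transferred from independent to absolutely regular samples by Nobel and Dembo [12], and $U$-statistics of such samples are studied in [1]. Lemma 3 is a one-sided relative of Talagrand's description of classes that are not Glivenko-Cantelli [19, 20]. Theorem 3 is in the spirit of the finite de Finetti theorem of [5].

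Section 2 recalls nets and scramblings. Section 3 contains the limit theorems, and Section 4 the comparison at finite sample sizes. All proofs are in Section 5, except for a combinatorial estimate placed in Appendix A.

## 2 Preliminaries on Scrambling

We refer to [11, 13, 15] for background. Fix integer bases $b_1,\dots,b_d\ge2$. We identify a point of the unit cube with its $d$ strings of digits, so that

$$\mathbf Y=\prod_{j=1}^d\{0,\dots,b_j-1\}^{\mathbb N}.$$

Under $\mathbb P$, all digits are independent and uniform. We write $Qf=\int f\,dQ$, and $Q^k$ for the $k$-fold product of $Q$. An *elementary box* of shape $l=(l_1,\dots,l_d)$ is obtained by prescribing the first $l_j$ digits of coordinate $j$, for each $j$.

Suppose that all bases equal $b$. A *$(t,m,d)$-net* is a family of $b^m$ points with exactly $b^t$ points in each elementary box of probability $b^{t-m}$. A sequence $(a_i)_{i\ge1}$ is a *$(t,d)$-sequence* if $a_{rb^m+1},\dots,a_{(r+1)b^m}$ is such a net for all $m>t$ and $r\ge0$. When $b$ is prime, $\mathbf Y$ is a vector space over $\mathbb F_b$. A net or a sequence is then called *digital* if $a_{i+1}$ is a linear function of the digits of $i$.

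A scrambling is a random bijection $\sigma$ of $\mathbf Y$ that acts independently on the $d$ coordinates. Let $u_1u_2\dots$ be the digits of a coordinate with base $b$.

- *Nested scrambling* [13] replaces $u_r$ by $\pi_{u_1\dots u_{r-1}}(u_r)$. The $\pi_w$, indexed by finite words, are independent uniform permutations of the digits.
- *Affine scrambling* [9], defined for prime bases, replaces $u_r$ by $e_r+\sum_{s\le r}L_{rs}u_s \bmod b$. The coefficients are independent, $L_{rr}$ is uniform on $\mathbb F_b\setminus\{0\}$, and the others are uniform on $\mathbb F_b$.

In both cases each realization of $\sigma$ preserves $\mathbb P$, and each scrambled point has law $\mathbb P$.

Let $r_j(y,y')\in\{0,1,\dots,\infty\}$ be the length of the common prefix of the $j$-th coordinates of $y$ and $y'$. The *pattern* of a tuple $(y_1,\dots,y_k)$ is the array of all the $r_j(y_i,y_{i'})$, $i\ne i'$. Both scramblings preserve patterns. Nested scrambling is distributed according to the Haar measure of the compact group of coordinatewise bijections preserving the $r_j$. This group preserves $\mathbb P^k$ and acts transitively on the tuples with a given pattern. Hence:

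**(P)** *If a $k$-tuple has a pattern $\tau$ with finite entries, its image under nested scrambling has law $\mathbb P^k(\,\cdot\mid\tau)$.*

A *pair* of points has the same law under the two scramblings. Indeed, in each coordinate the scrambled digits are equal and uniform before the first disagreement, distinct and uniform at the first disagreement, and independent and uniform afterwards.

From now on $Y_i=\sigma(a_i)$, and $\mathbb P_n$ is the empirical measure of $Y_1,\dots,Y_n$. The empirical measure of $n$ independent points with law $\mathbb P$ is denoted by $\mathbb M_n$. The symbols $\Pr$ and $\mathbb E$ refer to the randomness of these samples, on a complete probability space. Finally,

$$\nu_{n,k}=\mathbb E\,\mathbb P_n^k$$

is the law of $(Y_{I_1},\dots,Y_{I_k})$, where the $I_s$ are uniform on $\{1,\dots,n\}$, independent of each other and of $\sigma$. We set $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.

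## 3 Main Results

We use the following hypotheses.

**Hypothesis 1:** $\mathbf X$ is a non-empty Borel subset of a Polish space, and $g:\mathbf Y\times\mathbf X\to[0,+\infty]$ is Borel.

**Hypothesis 2:** There is a constant $\kappa$ such that, for all $n$ and all elementary boxes $E$,

$$\big|\#\{i\le n:a_i\in E\}-n\mathbb P(E)\big|\le\kappa .$$

**Hypothesis 3:** For each $j$, the $j$-th coordinates of $a_1,a_2,\dots$ are pairwise distinct.

*Example 1.* Every $(t,d)$-sequence satisfies Hypothesis 2 with $\kappa=b^t$, since a box of probability $b^{-r}$ receives $b^t$ points from each successive block of length $b^{r+t}$. The Halton sequence satisfies it with $\kappa=1$, since the indices falling in $E$ form a residue class modulo $1/\mathbb P(E)$. Each coordinate of the Sobol', Faure and Halton sequences is a $(0,1)$-sequence, so these sequences also satisfy Hypothesis 3.

Write $g_x=g(\cdot,x)$ and $v(Q)=\inf_xQg_x$. Under Hypothesis 1, the value of an empirical measure is a universally measurable function of its points ([3], Proposition 7.47). Define

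$$v_*=\sup_{k\ge1}\mathbb E\,v(\mathbb M_k)\le v(\mathbb P).$$

For $y\in\mathbf Y^k$, let $K_k(y)$ be the closure in $[0,+\infty]^k$ of the set $\{(g_x(y_1),\dots,g_x(y_k)):x\in\mathbf X\}$. A Borel function $h:\mathbf Y\to[0,+\infty]$ is called a *relaxed cost* if, for every $k$,

$$(h(y_1),\dots,h(y_k))\in K_k(y)\quad\text{for }\mathbb P^k\text{-almost every }y.$$

Thus a relaxed cost can be imitated by true decisions on almost every finite sample.

**Theorem 1.** *Assume Hypotheses 1 and 2.*

*(i) One has $v_*=\min\{\mathbb Ph: h\text{ is a relaxed cost}\}$.*

*(ii) Under nested scrambling and Hypothesis 3, almost surely*

$$\lim_{n\to\infty}v(\mathbb P_n)=\lim_{n\to\infty}v(\mathbb M_n)=v_* .$$

*(iii) Under either scrambling, and without Hypothesis 3, almost surely*

$$\lim_n v(\mathbb M_n)=v_*\le\liminf_nv(\mathbb P_n)\le\limsup_nv(\mathbb P_n)\le v(\mathbb P).$$

*In particular, the scrambled optimal values are consistent whenever the Monte Carlo ones are.*

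*Remark 1.* Every law on a standard Borel space is the image of $\mathbb P$ under a Borel map. Since no regularity in $y$ is required, working on the cube is no restriction. Non-negativity can be replaced by $g(y,x)\ge\beta(y)$ with $\beta$ real and integrable: subtract $\beta$ and use Theorem 2(i) below.

The theorem can be applied to any Borel subset of $\mathbf X$, and so it also governs solutions. Recall that $\phi_n$ epi-converges to $\phi$ if, for every $x$, both $\sup_V\liminf_n\inf_V\phi_n$ and $\sup_V\limsup_n\inf_V\phi_n$ equal $\phi(x)$, where $V$ ranges over the neighborhoods of $x$.

**Corollary 1.** *Assume Hypotheses 1, 2 and 3, and use nested scrambling.*

*(i) Let $v(\mathbb P)<\infty$ and let $W\subset\mathbf X$ be Borel. Consider the event that every sequence $(x_n)$ with $\mathbb P_ng_{x_n}-v(\mathbb P_n)\to0$ lies eventually in $W$. Its probability is $0$ or $1$, and is unchanged if $\mathbb P_n$ is replaced by $\mathbb M_n$.*

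*(ii) If $g_x\le H$ for all $x$, with $H$ finite, Borel and integrable, then $\sup_x|\mathbb P_ng_x-\mathbb Pg_x|$ and $\sup_x|\mathbb M_ng_x-\mathbb Pg_x|$ converge almost surely to the same constant. The same holds for a signed Borel integrand with $|g_x|\le H$.*

*(iii) The functions $x\mapsto\mathbb P_ng_x$ and $x\mapsto\mathbb M_ng_x$ epi-converge almost surely to the same non-random function.*

*If $g(y,\cdot)$ is lower semi-continuous for all $y$, the limit in (iii) is $x\mapsto\mathbb Pg_x$, and (iii) then holds for either scrambling, without Hypothesis 3.*

The next two examples show that the kind of randomization matters.

*Example 2. (Random Shifts)* Replace scrambling by $Y_i=a_i+U$, with $U$ uniform and addition performed digitwise or modulo one. Following an idea in [2], let $\mathbf X$ be the cube, and put $g(y,x)=0$ if $y-x\in\{a_1,a_2,\dots\}$ and $g(y,x)=1$ otherwise. Then $v(\mathbb P)=1$ and $v(\mathbb M_n)=1-1/n$ almost surely, but $v(\mathbb P_n)=0$ for all $n$. This applies to every sequence. In particular it applies to an ergodic rotation, for which the strong law holds for all integrable functions.

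*Example 3. (Affine Scrambling)* Take a digital sequence satisfying Hypotheses 2 and 3. Let $\mathbf X$ be the set of finite tuples of affinely independent points of $\mathbf Y$. Put $g(y,x)=0$ if $y$ occurs in $x$ and $g(y,x)=1$ otherwise. Then $v_*=0$. After affine scrambling, the first $n\le b^m$ points lie in an affine subspace of dimension at most $m$, so $v(\mathbb P_n)\ge1-(m+1)/n$. Hence $v(\mathbb P_n)\to1$, and Theorem 1(ii) does not extend to affine scrambling.

Theorem 1 rests on parts (i) and (ii) of the following result. Parts (iii) and (iv) show where the agreement with Monte Carlo stops. For $\Phi$ defined on $\mathbf Y^k$, put

$$U_n\Phi=n^{-k}\sum_{i_1,\dots,i_k\le n\ \text{distinct}}\Phi(Y_{i_1},\dots,Y_{i_k}).$$

**Theorem 2.** *Assume Hypothesis 2.*

*(i) Under either scrambling, $\mathbb P_nf\to\mathbb Pf$ almost surely for every measurable $f$ that is integrable or non-negative.*

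*(ii) Under either scrambling, $\mathbb P_n^k\Phi\to\mathbb P^k\Phi$ almost surely for every bounded universally measurable $\Phi$ on $\mathbf Y^k$.*

*(iii) Use nested scrambling, and let each coordinate of $(a_i)$ be a $(0,1)$-sequence. If $\Phi\in L^p(\mathbb P^k)$ with $p>d$, then $U_n\Phi\to\mathbb P^k\Phi$ almost surely.*

*(iv) Let $(a_i)$ be digital and $1\le p<d$. There are $k$ and a non-negative $\Phi\in L^p(\mathbb P^k)$ such that $\limsup_nU_n\Phi=\infty$ for every realization of either scrambling.*

So Kolmogorov's law keeps its first moment condition, whereas Hoeffding's law for $U$-statistics [7] does not. For the Sobol' and Faure sequences with $d\ge2$, the critical exponent over all orders $k$ is $d$. We do not decide the endpoint $p=d$.

## 4 A Comparison at Finite Sample Sizes

In this Section all bases equal $b$. For a net of size $n=b^m$, define

$$N=\begin{cases}n^{1/2}&\text{for nested scrambling and }d=1,\\ (n/m)^{1/2}&\text{for nested scrambling and }d=2,\\ n^{1/d}&\text{for nested scrambling and }d\ge3,\\ m&\text{for affine scrambling.}\end{cases}$$

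An *error functional* is a convex map $\Psi$ from the finitely supported probabilities on $\mathbf Y$ to $[0,+\infty]$, whose value at an empirical measure is a universally measurable function of the points. A *copy* of a net is its image under some realization of the scrambling.

**Theorem 3.** *Let $0<\varepsilon<1$. There are constants $c,C>0$, depending only on $b,t,d,\varepsilon$, such that the following holds for every $(t,m,d)$-net with $m>t$.*

*(i) If $1\le k\le cN$, then $\|\nu_{n,k}-\mathbb P^k\|\le\varepsilon$.*

*(ii) If $1\le k\le cN$ and the net is digital, then every error functional satisfies*

$$\mathbb E\,\Psi(\mathbb P_n)\le\frac1{1-\varepsilon}\,\mathbb E\,\Psi(\mathbb M_k). \tag{3}$$

*(iii) Suppose that $t=0$ if the scrambling is nested and $d\le2$, and that the net is digital if the scrambling is affine. If $k\ge CN$, the probability that a Monte Carlo sample of size $k$ lies in some copy of the net is at most $\varepsilon$.*

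Part (iii) shows that the order $N$ is optimal in both (i) and (ii). It gives $\|\nu_{n,k}-\mathbb P^k\|\ge1-\varepsilon$. Moreover, let $\Psi(Q)=(\sup_AQ(A)-1+1/k)^+$, where $A$ ranges over the copies. Then $\Psi(\mathbb P_n)=1/k$, while $\mathbb E\Psi(\mathbb M_k)\le\varepsilon/k$.

Inequality (3) transfers Monte Carlo bounds on the uniform error, on its moments of order at least one and on its exponential moments. It also applies to the bias.

**Corollary 2.** *Assume Hypothesis 1 and $v(\mathbb P)<\infty$. For a digital net and $1\le k\le cN$, with $c$ corresponding to $\varepsilon=1/2$,*

$$0\le v(\mathbb P)-\mathbb E\,v(\mathbb P_n)\le2\,\big(v(\mathbb P)-\mathbb E\,v(\mathbb M_k)\big).$$

A Monte Carlo bias of order $k^{-1/2}$ thus becomes $O(n^{-1/(2d)})$ under nested scrambling with $d\ge3$, and $O((\log n)^{-1/2})$ under affine scrambling. For each scrambling, a single program attains this rate at all sample sizes.

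**Proposition 1.** *Fix a scrambling and a sequence $(a_i)$, assumed digital in the affine case. There is a program with countable $\mathbf X$ and $0\le g\le2$, and there are constants $c,C>0$, such that for all $n\ge2$:*

*(i) $\mathbb E\sup_x|\mathbb M_ng_x-\mathbb Pg_x|\le Cn^{-1/2}$;*

*(ii) for every realization, (2) has a minimizer, and every minimizer $x_n$ satisfies*

$$\min\big\{v(\mathbb P)-v(\mathbb P_n),\ \mathbb Pg_{x_n}-v(\mathbb P)\big\}\ge\begin{cases}c\,n^{-1/(2d)}&\text{(nested)},\\ c\,(\log n)^{-1/2}&\text{(affine)}.\end{cases}$$

These are worst-case statements. They do not conflict with the faster rates of scrambled nets for smooth integrands.

## 5 Proofs

The letter $C$ denotes constants that do not depend on $n$. We begin with two estimates, valid for either scrambling under Hypothesis 2.

**Lemma 1.** *For $f\in L^2(\mathbb P)$, one has $\operatorname{Var}(\mathbb P_nf)\le2\kappa3^d\,\mathbb Pf^2/n$.*

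*Proof.* Consider one coordinate, with base $b$. Let $E_r$ be the conditional expectation given the first $r$ digits, and put $\Delta_0=E_0$ and $\Delta_l=E_l-E_{l-1}$. If two strings have a common prefix of length $r$, the transition operator between their scrambled versions is $(bE_r-E_{r+1})/(b-1)$, where $E_\infty$ is the identity. It acts as $1$ on the range of $\Delta_0$. For $l\ge1$, it acts on the range of $\Delta_l$ as the scalar

$$\frac{b\,1\{r\ge l\}-1\{r\ge l-1\}}{b-1}.$$

Taking tensor products and summing over pairs of points gives $\operatorname{Var}(n\mathbb P_nf)=\sum_{l\ne0}G_l\|\Delta_lf\|_2^2$, where $l$ is now a multi-index. With $u=\{j:l_j\ge1\}$,

$$G_l=\prod_{j\in u}(b_j-1)^{-1}\sum_{w\subset u}(-1)^{|w|}\Big(\prod_{j\in u\setminus w}b_j\Big)S(l-1_w).$$

Here $S(l)=\sum_En_E^2$, the sum is over boxes of shape $l$, and $n_E=\#\{i\le n:a_i\in E\}$.

Let $V_l=\prod_jb_j^{-l_j}$. By Hypothesis 2,

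$$0\le S(l)-n^2V_l=\sum_E(n_E-nV_l)^2\le\kappa\sum_E|n_E-nV_l|\le2\kappa n .$$

The product $V_{l-1_w}\prod_{j\in u\setminus w}b_j$ does not depend on $w$, so the terms in $n^2$ cancel. Hence $G_l\le2\kappa n\prod_{j\in u}\frac{b_j+1}{b_j-1}\le2\kappa3^dn$. ∎

**Lemma 2.** *There is $\gamma\in(0,1/2]$ such that $\|\nu_{n,k}-\mathbb P^k\|\le C_kn^{-\gamma}$ for all $k$ and $n$.*

*Proof.* Put $B=b_1\cdots b_d$ and $l=\lfloor\log_B\sqrt n\rfloor$, and consider the $B^l$ boxes of shape $(l,\dots,l)$. Let $\xi_1,\dots,\xi_k$ be independent with law $\mathbb P$. By Hypothesis 2 we can couple them with $a_{I_1},\dots,a_{I_k}$, independently of $\sigma$, so that $\xi_s$ and $a_{I_s}$ share a box for all $s$, except with probability $k\kappa B^l/n$.

Call a tuple *generic* if, in each coordinate, its $k$ prefixes of length $l$ are distinct (nested case) or affinely independent (affine case). The tuple $(\xi_s)$ fails to be generic with probability at most $dk^22^{-l}$, respectively $\sum_jb_j^{k-1-l}$.

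After scrambling a generic tuple, all digits beyond position $l$ are independent and uniform, and independent of the earlier ones. In the nested case this holds because they use different permutations. In the affine case, for $r>l$, the $k$ values of $e_r+\sum_{s\le l}L_{rs}u_s$ are independent and uniform, and independent of all other coefficients.

The law of a scrambled generic tuple therefore depends only on its boxes. Since $(\sigma(\xi_s))$ has law $\mathbb P^k$, we get $\|\nu_{n,k}-\mathbb P^k\|\le k\kappa n^{-1/2}+C_k2^{-l}$. Take $\gamma=1/(2\log_2B)$. ∎

**Proof of Theorem 2.** In (i)–(iii) we may assume that the function is non-negative. It is then enough to prove convergence along $n_r=\lceil\alpha^r\rceil$, for each $\alpha>1$. Indeed, the unnormalized sums increase with $n$, so we can interpolate and let $\alpha\downarrow1$ along a sequence.

(i) Let $f$ be integrable and $f_r=f1\{f\le n_r\}$. Summing geometric series, and using Lemma 1 in the second line,

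$$\sum_r\Pr(\mathbb P_{n_r}f\ne\mathbb P_{n_r}f_r)\le\sum_rn_r\mathbb P(f>n_r)\le C\,\mathbb Pf,$$

$$\sum_r\operatorname{Var}(\mathbb P_{n_r}f_r)\le C\,\mathbb P\Big(f^2\sum_{r:\,n_r\ge f}n_r^{-1}\Big)\le C\,\mathbb Pf .$$

Since $\mathbb Pf_r\to\mathbb Pf$, the Borel-Cantelli lemma gives $\mathbb P_{n_r}f\to\mathbb Pf$ almost surely. If $\mathbb Pf=\infty$, apply the result to $\min(f,M)$ and let $M\to\infty$.

(ii) Let $\tilde\Phi=\Phi-\mathbb P^k\Phi$. By Lemma 2,

$$\mathbb E(\mathbb P_n^k\Phi-\mathbb P^k\Phi)^2=\nu_{n,2k}(\tilde\Phi\otimes\tilde\Phi)\le C(\sup|\Phi|)^2n^{-\gamma}. \tag{4}$$

This is summable along $(n_r)$.

(iii) By (i) we may take $k\ge2$. Write a finite pattern as $\tau=(\tau_1,\dots,\tau_d)$, with one component per coordinate. Its probability under $\mathbb P^k$ is $\rho(\tau)=\prod_j\rho_j(\tau_j)$. Let $n^ku_n(\tau)$ be the number of $k$-tuples of distinct indices up to $n$ with pattern $\tau$.

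If $b_j^{m-1}<n\le b_j^m$, the first $n$ points have distinct prefixes of length $m$ in coordinate $j$. A tuple of distinct prefixes determines $\tau_j$ and has probability $b_j^{-mk}$. Thus $u_n(\tau)\le b_j^k\rho_j(\tau_j)$ for every $j$, and so $u_n(\tau)\le C\rho(\tau)^{1/d}$.

Fix $p'\in(d,p)$. By (P) and Hölder's inequality, every $F\ge0$ satisfies

$$\mathbb E\,U_nF=\sum_\tau u_n(\tau)\,\mathbb P^k(F\mid\tau)\le C\|F\|_{p'}\sum_\tau\rho(\tau)^{1/d-1/p'}\le C\|F\|_{p'} .$$

The series converges because at most $(r+1)^{k^2}$ components $\tau_j$ have largest entry $r$, and each has probability at most $2^{-r}$.

Apply this bound to $F=\Phi1\{\Phi>M\}$, whose norm is at most $CM^{1-p/p'}$, and apply (4) to $\Phi-F$. Accounting for tuples with repeated indices, we obtain

$$\mathbb E|U_n\Phi-\mathbb P^k\Phi|\le CM^{1-p/p'}+CMn^{-\gamma/2}+Mk^2/n .$$

With $M=n^{\gamma/4}$, this is summable along $(n_r)$.

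(iv) Choose $r$ with $p<d(1-b^{-r})$, and put $k=b^{dr}$. For $m\ge dr$, index the first $b^m$ points by $\mathbb F_b^m$. For each $j$ there is a subspace of dimension $r$ on which the first $m-r$ digits of coordinate $j$ vanish. Let $W$ be a subspace of dimension $dr$ containing these $d$ subspaces.

Let $B_m$ be the set of $k$-tuples having, in each coordinate, at most $kb^{-r}$ distinct prefixes of length $m-r$. The points indexed by $W$ form a tuple in $B_m$, both before and after scrambling. On the other hand, $k$ independent uniform draws from $R$ values take at most $k'\le R$ distinct values with probability at most $R^{k'}(k'/R)^k$. Hence

$$\mathbb P^k(B_m)\le Cb^{-mdk(1-b^{-r})}.$$

By the choice of $r$, the function $\Phi=\sum_{m\ge dr}mb^{mk}1_{B_m}$ belongs to $L^p$. Yet $U_{b^m}\Phi\ge m$ for all $m\ge dr$. ∎

**Lemma 3.** *Under Hypothesis 1, there is a relaxed cost $h$ with $\mathbb Ph\le v_*$.*

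*Proof.* Let $\xi_1,\dots,\xi_n$ be a Monte Carlo sample. Choose a universally measurable $1/n$-minimizer $x_n$ of its sample problem ([3], Proposition 7.50). List the pairs $(\xi_i,g(\xi_i,x_n))$ in an independent, uniformly random order. This gives an exchangeable vector with entries in the compact metrizable space $\mathbf Y\times[0,+\infty]$.

Along a subsequence, all finite-dimensional laws converge weakly to those of an infinite exchangeable sequence $(\eta_i,Z_i)_{i\ge1}$. The $\eta_i$ are independent with law $\mathbb P$, and

$$\mathbb EZ_1\le\sup_n\mathbb E\,v(\mathbb M_n)=v_* .$$

We claim that $(Z_1,\dots,Z_k)\in K_k(\eta_1,\dots,\eta_k)$ almost surely. Let $D(y,z)$ be the distance from $z$ to $K_k(y)$, for a metric defining the topology of $[0,+\infty]^k$. It is Lipschitz in $z$. It is universally measurable in $y$, being an infimum over $x$ of a Borel function.

Apply Lusin's theorem to the map $y\mapsto D(y,\cdot)$, with values in the separable space $C([0,+\infty]^k)$. For $\delta>0$ it gives a compact set $T$ with $\mathbb P^k(T)\ge1-\delta$ such that $\{(y,z):y\in T,\ D(y,z)=0\}$ is closed. This set has probability at least $1-\delta$ under each approximating law, hence under the limit. Letting $\delta\downarrow0$, we see that the limit law is carried by a Borel subset $\Gamma_k$ of $\{(y,z):z\in K_k(y)\}$.

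By de Finetti's theorem, the law of $(\eta_i,Z_i)_{i\ge1}$ is a mixture of product laws $\Lambda^{\mathbb N}$. Almost every $\Lambda$ has first marginal $\mathbb P$ and satisfies $\Lambda^k(\Gamma_k)=1$ for all $k$. Choose such a $\Lambda$ with $\int z\,d\Lambda\le v_*$. Write $\Lambda(dy,dz)=\mathbb P(dy)\Lambda_y(dz)$, and let $h(y)$ be the smallest point of the support of $\Lambda_y$. Then $h$ is Borel and $\mathbb Ph\le v_*$.

For $\mathbb P^k$-almost every $y$, the closed set $K_k(y)$ carries $\Lambda_{y_1}\otimes\dots\otimes\Lambda_{y_k}$. It therefore contains the support of this product, and in particular the point $(h(y_1),\dots,h(y_k))$. ∎

**Proof of Theorem 1.** Let $\Phi_k(y)=\inf_x\frac1k\sum_{i\le k}g(y_i,x)$. Addition is continuous on $[0,+\infty]^k$, so every relaxed cost satisfies

$$\Phi_k(y)\le\frac1k\sum_{i\le k}h(y_i)\quad\text{for }\mathbb P^k\text{-almost every }y. \tag{5}$$

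Integrating gives $v_*\le\mathbb Ph$. Together with Lemma 3, this proves (i).

For every $x$, the quantity $\mathbb P_ng_x$ is the integral of $\frac1k\sum_ig(y_i,x)$ with respect to $\mathbb P_n^k$. Hence $v(\mathbb P_n)\ge\mathbb P_n^k\min(\Phi_k,M)$ for all integers $k$ and $M$. By Theorem 2(ii) and monotone convergence, almost surely

$$\liminf_nv(\mathbb P_n)\ge\sup_k\mathbb P^k\Phi_k=v_* .$$

Theorem 2(i), applied along a minimizing sequence of (1), gives $\limsup_nv(\mathbb P_n)\le v(\mathbb P)$ almost surely.

Under nested scrambling and Hypothesis 3, (P) shows that the law of $(Y_1,\dots,Y_n)$ is absolutely continuous with respect to $\mathbb P^n$. Take $h$ from Lemma 3. By (5) and Theorem 2(i), almost surely

$$v(\mathbb P_n)\le\mathbb P_nh\longrightarrow\mathbb Ph=v_* .$$

The same arguments give $v(\mathbb M_n)\to v_*$, because Theorem 2(i) and (ii) are classical for independent samples. This proves (ii) and (iii). ∎

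**Proof of Corollary 1.** For a non-empty Borel set $V\subset\mathbf X$, let $v^V$ and $v_*^V$ refer to the program restricted to $V$.

(i) We may assume $W\ne\mathbf X$. For both samplings, $v^{\mathbf X\setminus W}-v$ converges almost surely to the constant $v_*^{\mathbf X\setminus W}-v_*$. If this constant is positive, the event occurs. If it is zero, approximate minimizers can be chosen outside $W$.

(ii) Apply Theorem 1 on $\mathbf X\times\{-1,1\}$ to the non-negative integrand $H+\mathbb PH\pm(g_x-\mathbb Pg_x)$. Its value at an empirical measure $Q$ is $QH+\mathbb PH-\sup_x|Qg_x-\mathbb Pg_x|$. Moreover, $QH$ converges to $\mathbb PH$ for both samplings.

(iii) Apply Theorem 1 to each member $V$ of a countable base of $\mathbf X$. Both epi-limits at $x$ equal $\sup_{V\ni x}v_*^V$.

For the last assertion, note that for $x\in V$,

$$\mathbb P\Big(\inf_{x'\in V}g_{x'}\Big)\le v_*^V\le v^V(\mathbb P)\le\mathbb Pg_x .$$

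Under lower semi-continuity, the left side increases to $\mathbb Pg_x$ as $V$ shrinks to $x$. Theorem 1(iii) concludes the proof. ∎

The lower bounds use the following covering statement. For $l\ge1$, put $n_l=\lfloor b^{ld}/2\rfloor$ and $k_l=b^l$ in the nested case. Put $n_l=b^{l-1}$ and $k_l=l$ in the affine case.

**Lemma 4.** *Consider at most $n_l$ points, which in the affine case are the first points of a digital net or sequence. There is a family $\mathcal A_l$ of sets of probability at most $1/2$, with $\log|\mathcal A_l|\le C(b,d)\,k_l$, such that the scrambled points always lie in one member of $\mathcal A_l$.*

*Proof.* In the nested case, take all possible unions of the boxes of shape $(l,\dots,l)$ occupied by the scrambled points. Such a union is determined by fewer than $db^l$ permutations of the digits.

In the affine case, take the sets on which the first $l$ digits of the first coordinate lie in a given affine hyperplane of $\mathbb F_b^l$. There are at most $b^{l+1}$ of them. The scrambled prefixes lie in an affine image of $\mathbb F_b^{l-1}$, hence in such a hyperplane. ∎

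**Proof of Theorem 3.** Put $q=m-t$. We construct a Borel set $G\subset\mathbf Y^k$, invariant under scrambling and under simultaneous digitwise translation of the $k$ points, such that

$$\nu_{n,k}=\mathbb P^k\ \text{ on }G,\qquad\mathbb P^k(G)\ge1-\varepsilon\ \text{ if }1\le k\le cN. \tag{6}$$

This implies (i).

In the affine case, let $G$ be the set of generic tuples from the proof of Lemma 2, with $l=\lfloor q/d\rfloor$. The net is exactly equidistributed over the boxes of shape $(l,\dots,l)$, so that proof gives $\nu_{n,k}=\mathbb P^k$ on $G$. Also $\mathbb P^k(G^c)\le db^{k-1-l}$, which is at most $\varepsilon$ if $1\le k\le cm$ and $c$ is small enough.

In the nested case, for $S\subset\{1,\dots,k\}$ with $|S|\ge2$ and $i\in S$, put

$$l_j(i,S)=1+\max_{i'\in S\setminus\{i\}}r_j(y_i,y_{i'}).$$

This is the number of digits needed to isolate $y_i$ within $S$ in coordinate $j$. Let $G$ be the set of tuples for which *every such $S$ contains an $i$ with $\sum_jl_j(i,S)\le q$*. Membership in $G$ depends only on the pattern and forces it to be finite. In particular $G$ has the required invariance.

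*The two laws agree on $G$.* We show by induction on $k$ that each pattern $\tau$ of a tuple in $G$ has the same probability for $(a_{I_1},\dots,a_{I_k})$ as under $\mathbb P^k$. The case $k=1$ is trivial. For $k\ge2$, take $S=\{1,\dots,k\}$ and choose $i$ with $\sum_jl_j(i,S)\le q$. The induction hypothesis applies to the pattern of the other $k-1$ points.

Fix any $k-1$ points with that pattern, and let $D$ be the set of points that complete it to $\tau$. Membership in $D$ depends only on the first $l_j(i,S)$ digits of each coordinate $j$. So $D$ is a disjoint union of elementary boxes of probability at least $b^{-q}$, and the net property gives $\Pr(a_{I_i}\in D)=\mathbb P(D)$. By the transitivity noted in Section 2, $\mathbb P(D)$ depends only on $\tau$. This completes the induction, and (P) gives $\nu_{n,k}=\mathbb P^k$ on $G$.

*The probability of $G$.* If $d=1$, every tuple with distinct prefixes of length $q$ lies in $G$, so $\mathbb P^k(G^c)\le k^2b^{-q}$. For $d\ge2$, fix $S$ of size $s\ge2$. Let $\pi_s$ be the probability under $\mathbb P^k$ that $\sum_jl_j(i,S)>q$ for all $i\in S$. The variables $T_j=\sum_{i\in S}l_j(i,S)$ are independent. In the rest of this step, constants depend only on $b,t,d$.

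If $d\ge3$, apply Proposition 2 of Appendix A with $\theta=1/d$ and $\psi_i\equiv1$. By Markov's inequality,

$$\pi_s\le b^{-sq/d}\prod_{j=1}^d\mathbb E\,b^{T_j/d}\le C^s\,s!\,b^{-sq/d}.$$

If $d=2$, condition on the second coordinates and put $\lambda_i=(q-l_2(i,S))^+$. The event requires $l_1(i,S)\ge\lambda_i$ for all $i\in S$. Apply Proposition 2 with

$$\theta=\tfrac12,\qquad\psi_i(l)=b^{-(l-\lambda_i)/2}1\{l\ge\lambda_i\},\qquad A=4 .$$

It bounds the conditional probability by $C^s(s!)^{1/2}\prod_ib^{-\lambda_i/2}$. Now

$$b^{-\lambda_i/2}=b^{-q/2}\,b^{l_2(i,S)/2}\,\psi(l_2(i,S)),\qquad\text{where }\psi(l)=b^{-(l-q)^+/2}.$$

A second application, with $A=q+4$, gives $\pi_s\le C^s\,s!\,q^{s/2}b^{-sq/2}$.

In both cases $\pi_s\le s!\,(C/N)^s$. Therefore

$$\mathbb P^k(G^c)\le\sum_{s=2}^k\binom ks\pi_s\le\sum_{s\ge2}(Ck/N)^s,$$

and (6) follows.

(ii) Let $\Omega_0$ be the event $(a_{I_1},\dots,a_{I_k})\in G$. It is independent of $\sigma$. Index the digital net by $\mathbb F_b^m$. Adding a fixed vector to all the $I_s$ preserves their joint law and the event $\Omega_0$. Hence each $I_s$ is still uniform given $\Omega_0$, and

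$$\mathbb P_n=\mathbb E\Big[\frac1k\sum_{s=1}^k\delta_{Y_{I_s}}\ \Big|\ \sigma,\Omega_0\Big].$$

The right side is a finite convex combination. By (6), the tuple $(Y_{I_s})$ has law $\mathbb P^k(\,\cdot\mid G)$ given $\Omega_0$. Since $\Psi$ is convex and non-negative,

$$\mathbb E\Psi(\mathbb P_n)\le\mathbb E[\Psi(\mathbb M_k)\mid G]\le\frac{\mathbb E\Psi(\mathbb M_k)}{\mathbb P^k(G)}\le\frac{\mathbb E\Psi(\mathbb M_k)}{1-\varepsilon}.$$

(iii) In the affine case, and in the nested case with $d\ge3$, take the least $l$ with $n_l\ge n$. Then $k_l=O(N)$. By Lemma 4 the probability in question is at most $|\mathcal A_l|2^{-k}$, which is at most $\varepsilon$ for $k\ge CN$.

There remains the nested case with $d\le2$ and $t=0$. A copy has exactly one point in each elementary box of probability $b^{-m}$. Two independent points share such a box if and only if $\sum_jr_j\ge m$. The probability $\rho$ of this event equals $b^{-m}$ for $d=1$, and is at least $(m+1)(1-1/b)^2b^{-m}$ for $d=2$. So $\rho\ge1/(4N^2)$.

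The conditional probability of the event given one of the two points is still $\rho$. The events attached to the $\binom k2$ pairs are thus pairwise independent. By Chebyshev's inequality, the probability that none occurs is at most $1/(\binom k2\rho)$, which is at most $\varepsilon$ for $k\ge CN$. ∎

**Proof of Corollary 2.** Take $x$ with $\mathbb Pg_x<\infty$. Put $\Psi(Q)=Qg_x-v(Q)$ if $Qg_x<\infty$, and $\Psi(Q)=+\infty$ otherwise. This is an error functional, because $v$ is concave. Since every sample point has law $\mathbb P$, (3) gives

$$0\le\mathbb Pg_x-\mathbb E\,v(\mathbb P_n)\le2\big(\mathbb Pg_x-\mathbb E\,v(\mathbb M_k)\big).$$

Let $\mathbb Pg_x$ decrease to $v(\mathbb P)$. ∎

**Proof of Proposition 1.** Apply Lemma 4 to the first $n_l$ points, for each $l\ge1$, and put $w_l=k_l^{-1/2}$. The decisions are a point $x_0$ with $g_{x_0}\equiv1$, and the pairs $x=(l,A)$, $A\in\mathcal A_l$, with

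$$g_x=1+w_l\Big(\frac14+\mathbb P(A)-1_A\Big).$$

Then $0\le g\le2$, $\mathbb Pg_{(l,A)}=1+w_l/4$ and $v(\mathbb P)=1$.

By Hoeffding's inequality,

$$\Pr\Big(\sup_x|\mathbb M_ng_x-\mathbb Pg_x|>u/\sqrt n\Big)\le2\sum_{l\ge1}e^{(C-2u^2)k_l}.$$

Since $k_l\ge l$, the right side is $O(e^{-u^2})$ for large $u$. Integrating gives (i).

For (ii), take the least $l$ with $n_l\ge n$. Some $A\in\mathcal A_l$ has $\mathbb P_n(A)=1$, so $v(\mathbb P_n)\le1-w_l/4$. Every decision $x=(l',A')$ satisfies $\mathbb P_ng_x\ge1-3w_{l'}/4$. Only the finitely many decisions with $w_{l'}\ge w_l/3$ can therefore be optimal for (2). The minimum is attained, and each minimizer has excess cost at least $w_l/12$. Finally, $k_l\le Cn^{1/d}$ in the nested case and $k_l\le C\log n$ in the affine case. ∎

## A An Estimate for Random Prefix Trees

Consider $s\ge2$ independent uniform strings in base $b$. Let $w_i$ be the shortest prefix of the $i$-th string that is a prefix of no other string. Let $l_i$ be its length, and put $T=\sum_il_i$.

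**Proposition 2.** *Let $0<\theta\le1/2$ and $A\ge1$. Let $\psi_1,\dots,\psi_s$ map the non-negative integers to $[0,1]$ and satisfy*

$$\sum_{r\ge0}b^{(2\theta-1)r}\psi_i(l+r)\le A\quad\text{for all }i\text{ and }l.$$

*Then*

$$\mathbb E\Big[b^{\theta T}\prod_{i=1}^s\psi_i(l_i)\Big]\le4^{(b+1)s}A^{s/2}(s!)^\theta .$$

*Proof.* The possible values of $(w_1,\dots,w_s)$ are the labelled leaves of the finite rooted subtrees of the $b$-ary tree in which every leaf has a sibling. Each labelled tree has probability $b^{-T}$.

Call a tree *reduced* if no node has exactly one child. Every tree arises uniquely from a reduced tree by inserting, just above each internal node $u$, a path with $r_u\ge0$ edges. The digits along this path can be chosen in $b^{r_u}$ ways. Let $s_u\ge2$ be the number of leaves below $u$, and let $T_0$ be the sum of the depths of the leaves in the reduced tree. Then $T=T_0+\sum_ur_us_u$, and the expectation equals

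$$\sum_{\text{labelled reduced trees}}b^{-(1-\theta)T_0}\sum_{(r_u)}\ \prod_ub^{(1-(1-\theta)s_u)r_u}\prod_i\psi_i(l_i). \tag{7}$$

The nodes with $s_u=2$ have disjoint sets of leaves, so there are at most $s/2$ of them. For each of these nodes keep the factor $\psi_i(l_i)$ of one of its leaves, and bound all other factors $\psi_i$ by $1$. With the remaining $r_u$ fixed, the sum over the path length of such a node is at most $A$.

For a node with $s_u\ge3$ we have $1-(1-\theta)s_u\le-1/2$, so the sum over $r_u$ is at most $4$. There are fewer than $s$ internal nodes. The inner sum in (7) is therefore at most $4^sA^{s/2}$.

An unlabelled reduced tree has fewer than $2s$ nodes. It is determined by listing, in depth-first order, the set of children of each node. Hence there are at most $4^{bs}$ such trees. Each has $s!$ labellings, and $s!\,b^{-T_0}\le1$ because this number is a probability. Consequently

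$$s!\,b^{-(1-\theta)T_0}=(s!)^\theta\big(s!\,b^{-T_0}\big)^{1-\theta}\le(s!)^\theta .$$

Inserting these bounds in (7) gives the result. ∎
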